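# Auditing Feature Importance with a Classification Oracle: Three Homogeneous Halfspaces Are Easy, Two Are NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang, Fishman and Neel use a cost-sensitive classification (CSC) oracle to find a subgroup of prescribed size with large feature importance disparity (FID). Their guarantee is for a distribution over subgroups, although an analyst needs one subgroup to inspect. We determine how many rules $\mathbf 1\{\theta\cdot x>0\}$ that subgroup must use. We consider separable importance notions, an oracle for the $n$ audited individuals, and rules with no individual on their boundary.

If no two attribute vectors point in the same direction, then $O(\log(n/\nu))$ calls find a parity of three rules that meets the size constraint exactly and comes within $\nu$ of the best distribution. With any Boolean function of two rules, coming within $1/n$ of the best single rule is NP-hard, *even on datasets where CSC takes polynomial time for every cost vector*. Algorithms that see the $d$ attributes only through the oracle need $n^{\Omega(d)}$ calls for two rules in the worst case, matching enumeration up to the constant in the exponent. When rules have an intercept, three still suffice and one is still hard, while hardness for two remains open.

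## 1 Introduction

A data bias investigation starts from a subgroup that someone can examine. Chang et al. (2024) propose finding one by maximizing FID, the gap between a feature's importance in the subgroup and in the whole dataset, under a constraint on subgroup size. Their Theorem 4.1 solves this problem to accuracy $\nu$ with $O(n^2B^2/\nu^2)$ CSC calls, where $B$ bounds the dual variables.

The output is a distribution, and the size constraint is controlled only on average. The authors note the cost in interpretability. In their experiments, which use linear threshold subgroups, they report the best iterate of acceptable size, and this works well on their data.

Existing lower bounds do not say whether such a step can be made rigorous. The NP-hardness proof of Chang et al. uses a non-separable importance notion. The hardness of learning halfspaces is what the oracle assumes away. Known oracle lower bounds for side constraints use specially designed set systems. This leaves the following question: *given an oracle for linear threshold subgroups, how simple a single subgroup can we efficiently find that is as good as the best one?*

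### 1.1 Case Study: One Sensitive Attribute

Order $6q$ individuals by age, so that the rules are the prefixes and suffixes. Give four consecutive blocks, of lengths $2q,q,q,2q$, the importances $+1,-1,+1,-1$. These sum to zero, so the FID of a subgroup is the absolute value of its total importance. We ask for a subgroup of size $3q$.

The prefixes of sizes $2q$ and $4q$ both have total importance $2q$. Their equal mixture has the right expected size, but neither prefix does. A function of two rules is an interval or its complement. Sliding an interval of length $3q$ along the data shows that its total stays in $[-q,q]$. Three rules can select the first and third blocks, with total $3q$.

So two rules can lose half of the mixture's disparity. We show that three rules never lose anything on data without ties. We also show that two rules cannot efficiently reach even the weaker benchmark of the best single rule.

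### 1.2 Results

The results hold in the model of Section 3.

**Three rules suffice** (Theorem 4.1). With $O(\log(n/\nu))$ calls we find a parity of three rules within $\nu$ of the best distribution. Its size is exactly feasible if no two attribute vectors point in the same direction.

**Two rules are hard even when the oracle is easy** (Theorem 4.2). This is the main result. We construct explicit datasets on which every CSC query over homogeneous halfspaces takes polynomial time, but finding a near-optimal two-rule subgroup is NP-hard. If attribute vectors may repeat, hardness persists with additive errors $n^{1-\delta}$ in both size and FID, for any fixed $\delta>0$. Under the Exponential Time Hypothesis (ETH), the exponent of the running time cannot be $o(d/\log d)$. Enumeration achieves exponent $O(d)$ with no oracle.

**Black-box algorithms must essentially enumerate** (Theorem 4.3). With no complexity assumption, two rules require $n^{\Omega(d)}$ calls if the attributes are seen only through the oracle. In that model, three rules need only $O(n^3+\log(n/\nu))$ calls on data without ties.

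## 2 Related Work

**Reductions and Derandomization.** The reductions of Agarwal et al. (2018) and Kearns et al. (2018), on which Chang et al. build, output distributions. Cotter et al. (2019) derandomize classifiers by hashing, which does not give a description by a few rules of the original class. Larsen et al. (2024) show that derandomizing multi-distribution learning is hard even when empirical risk minimization is easy. Their proof uses a growing number of distributions, whereas we have one size constraint. Hardness results for halfspace optimization and auditing (Johnson & Preparata, 1978; Hsu et al., 2024) do not grant an oracle.

**Optimization with One Side Constraint.** The closest lower bounds are those of Lee et al. (2009), for independence systems given by a linear optimization oracle, and Doron-Arad et al. (2024), for matroids. We take from them the idea of hiding a solution in a level set that linear optimization cannot isolate. They are free to design the whole set system. We can choose only the data points, and must then control every halfspace those points admit.

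Our algorithm patches two Lagrangian solutions using the gasoline lemma, as Berger et al. (2011) do for budgeted matching. The additional observation is that patching along a rotating hyperplane uses only three rules.

**Degenerate Point Sets.** Encoding sums as degeneracies of points on or near the moment curve is a known device (Khachiyan, 1995; Erickson, 1999). We resolve exponentially many such degeneracies at once according to a constraint system, while keeping optimization over all halfspaces tractable. To our knowledge, this is the first separation of size-constrained optimization from CSC for halfspaces on the same data.

## 3 Preliminaries

Individual $i\in[n]$ has sensitive attributes $x_i\in\mathbb Q^d\setminus\{0\}$. Fix a model, a feature and a separable importance notion. These give each individual a rational importance $c_i$, scaled to lie in $[-1,1]$. For $f\subseteq[n]$, write $|f|$ for its cardinality and
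$$v(f)=\sum_{i\in f}c_i,\qquad \mathrm{FID}(f)=|v(f)-v([n])|.$$
This is the objective in Equation 1 of Chang et al. When $v([n])=0$, their AVG-FID equals $\mathrm{FID}(f)/|f|$.

**Definition 3.1** (Rules). A *rule* is a set $\{i:\theta\cdot x_i>0\}$, where $\theta\cdot x_i\neq0$ for all $i$. A *$j$-rule subgroup* is any Boolean function of $j$ rules. The data have an *intercept* if one attribute is identically $1$.

The complement of a rule is a rule. With an intercept, excluding boundary points does not change the class.

**Definition 3.2** (CSC Oracle). Given $w\in\mathbb Q^n$, the oracle returns a rule $g$ maximizing $\sum_{i\in g}w_i$, with ties broken arbitrarily. An algorithm is *black-box* if it is not given the $x_i$ and sees only the returned subsets of $[n]$.

**Definition 3.3** (Audit). An *audit* is a dataset together with an integer window $[s_L,s_U]$ that contains the size of some rule. Let $\mathrm{OPT}$ be the largest FID of a rule with size in the window. Let $\mathrm{OPT}_{\rm mix}\ge \mathrm{OPT}$ be the maximum of $|\mathbb E\,v(g)-v([n])|$ over distributions on rules with expected size in the window.

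Individuals whose attribute vectors are positive multiples of each other cannot be separated by any rule. Let $M$ be the size of the largest such set, so that $M=1$ means there are no ties.

**Definition 3.4** (Solution). A subgroup $f$ is a *$\nu$-solution* if
$$s_L-M<|f|<s_U+M\qquad\text{and}\qquad \mathrm{FID}(f)\ge \mathrm{OPT}-\nu .$$

For $M=1$ the size constraint is exact.

## 4 Optimizing FID with Few Rules

**Theorem 4.1.** *For every audit and $\nu\in(0,1]$, a deterministic polynomial-time algorithm makes $O(\log(2n/\nu))$ oracle calls and returns a $\nu$-solution $f$ that is the parity of three rules. Moreover, $\mathrm{FID}(f)\ge\mathrm{OPT}_{\rm mix}-\nu$. If $M=1$, the algorithm can be made black-box with $O(n^3)$ further calls.*

The proof is in Appendix B. Bisection finds two rules whose mixture is nearly optimal. We rotate one hyperplane into the other and keep the changes made during a suitable cyclic interval of the rotation.

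**Theorem 4.2.** *Finding a two-rule $(1/n)$-solution is NP-hard for audits with $M=1$, $v([n])=0$ and $s_L=s_U=n/2$. The reduction also answers every CSC query on its output in polynomial time. For deterministic algorithms given both the attributes and the oracle:*

1. *Unless $\mathrm P=\mathrm{NP}$, none finds such a solution in polynomial time.*
2. *Under ETH, none does so in time $F(d)\,I^{o(d/\log d)}$, where $I$ is the input length and $F$ is any computable function.*
3. *For every fixed $\delta>0$, part 1 also holds with additive errors $n^{1-\delta}$ in size and FID, if attribute vectors may repeat.*

*Parts 1–3 also hold for one-rule solutions on data with an intercept, with a different target size and without the condition $v([n])=0$.*

The proof is in Appendix C. We read $\theta$ as a polynomial of degree at most $d-1$, and all but one of the individuals as evaluations of it. Rules are then governed by the positions of roots, which a dynamic program can optimize. The remaining individual compares the sum of the roots with a target.

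Exponentially many root sets hit that target exactly. A small perturbation of the data decides on which side each of them falls. We choose it so that both sides are easy to optimize over, but an optimal rule of the prescribed size solves an NP-hard problem. Adding mirror images $-x$ then makes a second rule useless.

**Theorem 4.3.** *For all integers $k,N\ge1$ there is a distribution over audits and oracles, with $M=1$, $d=4k+1$ and $n=\Theta((kN)^3)$, on which any randomized black-box algorithm making $T$ calls finds a two-rule $(1/n)$-solution with probability at most*
$$\frac{4T+1}{(N+1)^k}.$$
*In particular, for $N\ge k$, success probability $2/3$ requires $n^{\Omega(d)}$ calls. The same holds for one-rule solutions on data with an intercept.*

The proof is in Appendix D, which also shows that $O(n^{d+1})$ calls find the best single rule when $M=1$.

## 5 Discussion

For linear rules on data without ties, the guarantee of Chang et al. can be strengthened in three ways at once. The output can be one subgroup, its size can be exactly feasible, and the number of calls can be logarithmic. The three normal vectors lie in a common plane, so the subgroup can be shown in a two-dimensional scatter plot.

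The description cannot be shortened in general. In particular, unless $\mathrm P=\mathrm{NP}$, no polynomial-time method of choosing or adjusting the iterates of their algorithm always yields a single near-optimal rule.

## References

Agarwal, A., Beygelzimer, A., Dudík, M., Langford, J., and Wallach, H. A reductions approach to fair classification. *ICML*, 2018.

Berger, A., Bonifaci, V., Grandoni, F., and Schäfer, G. Budgeted matching and budgeted matroid intersection via the gasoline puzzle. *Mathematical Programming*, 128, 2011.

Chang, P. W., Fishman, L., and Neel, S. Feature importance disparities for data bias investigations. *ICML*, 2024. arXiv:2303.01704.

Cotter, A., Gupta, M., and Narasimhan, H. On making stochastic classifiers deterministic. *NeurIPS*, 2019.

Cover, T. M. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, EC-14, 1965.

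Doron-Arad, I., Kulik, A., and Shachnai, H. Lower bounds for matroid optimization problems with a linear constraint. *ICALP*, 2024. arXiv:2307.07773.

Erickson, J. New lower bounds for convex hull problems in odd dimensions. *SIAM Journal on Computing*, 28, 1999.

Hsu, D., Huang, J., and Juba, B. Distribution-specific auditing for subgroup fairness. arXiv:2401.16439, 2024.

Johnson, D. S. and Preparata, F. P. The densest hemisphere problem. *Theoretical Computer Science*, 6, 1978.

Kearns, M., Neel, S., Roth, A., and Wu, Z. S. Preventing fairness gerrymandering: Auditing and learning for subgroup fairness. *ICML*, 2018.

Khachiyan, L. On the complexity of approximating extremal determinants in matrices. *Journal of Complexity*, 11, 1995.

Larsen, K. G., Montasser, O., and Zhivotovskiy, N. Derandomizing multi-distribution learning. arXiv:2409.17567, 2024.

Lee, J., Onn, S., and Weismantel, R. Nonlinear optimization over a weighted independence system. *AAIM*, 2009. arXiv:0805.0954.

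Marx, D. Can you beat treewidth? *Theory of Computing*, 6, 2010.

## A Limitations

The lower bounds are worst-case, and the attributes they use have polynomially many bits. They concern errors that vanish as a fraction of $n$, and do not settle the problem for error $\varepsilon n$ with $\varepsilon$ fixed.

The two-rule bounds use data without an intercept. With an intercept, Section 1.1 shows that two rules cannot match $\mathrm{OPT}_{\rm mix}$. We do not know whether they can efficiently match $\mathrm{OPT}$.

The oracle is called only on the audited individuals, as in Chang et al. Some such restriction is needed, because a halfspace oracle for arbitrary datasets can solve every problem in NP. All guarantees are in-sample.

## B Computing a Three-Rule Subgroup

**Lemma B.1.** *Given rules $g_1,g_2$, one can find in polynomial time rules $h_0=g_1,h_1,\dots,h_L=g_2$ with the following properties. Each individual changes membership at most once. At each step, at most $M$ individuals enter and at most $M$ leave.*

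*Proof.* Find normal vectors $\theta_1,\theta_2$ by linear programming, and move along the segment between them. Each inner product changes sign at most once.

Two points $x,x'$ cross at the same time only if $\theta_2$ is orthogonal to $(\theta_1\cdot x)x'-(\theta_1\cdot x')x$. This vector is nonzero unless $x$ and $x'$ are proportional. Move $\theta_2$ slightly off these at most $n^2$ hyperplanes, without changing $g_2$. Each crossing now involves only points on one line through the origin. Those on one ray enter, and those on the opposite ray leave. ∎

**Proof of Theorem 4.1.** Let $v^*$ be the largest expected value of $v$ over distributions with expected size in the window. We find a parity $f$ of three rules with admissible size and $v(f)\ge v^*-\nu$. Doing this for both $c$ and $-c$ and keeping the larger FID proves the theorem.

*Step 1: two rules.* One call finds a rule $g^\mu$ maximizing $v(g)+\mu|g|$. If $|g^0|$ is in the window, return $g^0$.

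If $|g^0|<s_L$, put $s=s_L$ and bisect on $\mu\in[0,n+1]$. If $|g^0|>s_U$, put $s=s_U$ and bisect on $[-n-1,0]$. Values of $v$ differ by at most $n$, so $g^{n+1}$ has maximum size and $g^{-n-1}$ has minimum size. The initial sizes therefore bracket $s$.

After $O(\log(2n/\nu))$ calls we have multipliers with $0<\mu_2-\mu_1\le\nu/n$. Their rules satisfy $|g_1|\le s\le|g_2|$ and $|g_1|<|g_2|$.

The expected size $s^*$ of an optimal distribution satisfies $\mu_j(s^*-s)\ge0$. Hence
$$v(g_j)+\mu_j(|g_j|-s)\ge v^*,\qquad j=1,2.$$
Choose $\pi\in[0,1]$ with $(1-\pi)|g_1|+\pi|g_2|=s$. Averaging the two inequalities gives
$$\bar v:=(1-\pi)v(g_1)+\pi v(g_2)\ \ge\ v^*-(\mu_2-\mu_1)\pi(|g_2|-s)\ \ge\ v^*-\nu .$$

*Step 2: a cyclic interval.* Take the chain of Lemma B.1 and put
$$\kappa=\frac{v(g_2)-v(g_1)}{|g_2|-|g_1|},\qquad a_t=|h_t|-|h_{t-1}|,\qquad b_t=v(h_t)-v(h_{t-1})-\kappa a_t .$$
The $b_t$ sum to zero. List the steps cyclically, starting just after an index where their partial sum is smallest. All partial sums of the $b_t$ in this order are nonnegative. This is the gasoline lemma.

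The steps affect disjoint sets of individuals, so we may apply them to $g_1$ in the new order. Every intermediate subgroup $f$ satisfies
$$v(f)\ge v(g_1)+\kappa(|f|-|g_1|)=\bar v+\kappa(|f|-s).$$
The sizes go from $|g_1|$ to $|g_2|$ in steps of absolute value at most $M$. Either one of them equals $s$, or two consecutive ones lie on opposite sides of $s$ at distance less than $M$. In both cases some $f$ has $\big||f|-s\big|<M$ and $\kappa(|f|-s)\ge0$. Thus $v(f)\ge\bar v$.

The steps applied form an interval $(i,j]$ or the complement of one. Accordingly,
$$f=h_0\oplus h_i\oplus h_j\qquad\text{or}\qquad f=h_L\oplus h_i\oplus h_j .$$

*Black-box version.* One call tests whether a set is a rule: use weight $+1$ inside it and $-1$ outside. Let $M=1$ and let $h\ne g_2$ be a rule. By Lemma B.1, flipping some one or two elements of $h\triangle g_2$ gives a rule whose size differs from $|h|$ by at most one. We find such a step with $O(n^2)$ calls, and at most $n$ steps reach $g_2$. ∎

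## C NP-Hardness with a Tractable Oracle

### C.1 Hiding a Constraint System in a Level Set

A *projection system* has variables $y_1,\dots,y_k\in\{0,\dots,N\}$, with $N\ge1$, and constraints $y_j=\phi(y_i)$. Each $\phi$ maps $\{0,\dots,N\}$ to itself and is given by a table. We allow $i=j$.

In Partitioned Subgraph Isomorphism, the vertices of a host graph are divided into classes, one for each vertex of a pattern graph. One must choose a vertex from each class so that pattern edges become host edges. This problem contains Clique and is NP-hard. Marx (2010) proves that, under ETH, it has no algorithm with running time $F(e)I^{o(e/\log e)}$, where $e$ is the number of pattern edges.

It reduces to a projection system with $k\le3e$. Use one variable for each pattern edge, indexing the eligible host edges with repetition. Use one for each non-isolated pattern vertex, and require each edge variable to determine its two endpoints. So projection systems are NP-hard, and under ETH they cannot be solved in time $F(k)I^{o(k/\log k)}$.

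Fix such a system and put $m=4k$. For $\sigma\in\{0,\dots,N\}^m$, impose the given constraints on $\sigma_1,\dots,\sigma_k$, together with
$$\sigma_{k+i}=N-\sigma_i\quad(i\le k),\qquad \sigma_{2k+i}=N-\sigma_i\quad(i\le2k).$$
Call $\sigma$ a *witness* if it satisfies all of these. Witnesses correspond bijectively to solutions of the system. Define
$$|\sigma|=\sum_{i\le m}\sigma_i,\qquad \lambda(\sigma)=\sum_{i\le2k}\sigma_i,\qquad \Omega=\{\sigma:|\sigma|=2kN\}.$$
Every witness lies in $\Omega$ and has $\lambda(\sigma)=kN$.

Let $P(\sigma)$ be the sum of $(\sigma_j-\phi(\sigma_i))^2$ over all constraints, including the added ones. Let $C$ be $2N^2$ times their number, and put
$$Q(\sigma)=C(\lambda(\sigma)-kN)^2+1-2P(\sigma).$$
This is an odd integer. Its sign divides $\Omega$ into
$$\Omega^+=\{\sigma\in\Omega:\lambda(\sigma)\ne kN\}\cup\{\text{witnesses}\},\qquad \Omega^-=\Omega\setminus\Omega^+ .$$
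Expanding the squares, and writing $\sigma_0=1$, gives
$$Q(\sigma)=\sum_{i=1}^m\sum_{j=0}^m\beta_{ij}(\sigma_i)\,\sigma_j .\tag{1}$$
The $\beta_{ij}$ are integer tables whose entries are bounded in absolute value by some $\beta\ge1$ polynomial in the input length.

**Lemma C.1.** *Any objective $\sum_i\psi_i(\sigma_i)$ can be maximized over each of $\Omega^+$ and $\Omega^-$ in polynomial time. Moreover, there is a point $\sigma^*$, depending only on the objective, such that every witness other than $\sigma^*$ is matched or beaten by a point of $\Omega$ with $\lambda\neq kN$.*

*Proof.* Dynamic programming over partial sums maximizes the objective for any prescribed $|\sigma|$ and $\lambda(\sigma)$, even with some coordinates fixed. For $\Omega^-$, run it once for each constraint and each assignment to its variables that violates it.

For $\Omega^+$, first optimize over the points with $\lambda\ne kN$. Define $\sigma^*$ by choosing, for each $i\le2k$, a pair $(\sigma^*_i,\sigma^*_{2k+i})=(a,N-a)$ that maximizes $\psi_i(a)+\psi_{2k+i}(N-a)$.

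A witness $\sigma\ne\sigma^*$ differs from $\sigma^*$ in one of these pairs. Replace that pair by the corresponding pair of $\sigma^*$. This preserves $|\sigma|$, changes $\lambda$, and does not decrease the objective. So it remains only to check whether $\sigma^*$ is a witness. ∎

### C.2 Realizing the Signs of $Q$ Geometrically

Put $\Lambda=2kN+1$. Let $\omega_i=\Lambda+1$ for $i\le2k$ and $\omega_i=\Lambda$ for $2k<i\le m$. Set
$$U=N\sum_i\omega_i,\qquad r_i=U+\omega_i,\qquad R=m\max_i r_i .$$
Let $K$ be the integer $\beta m^3N^2R$ times a sufficiently large absolute integer constant.

We place *nodes* on the real line in $m$ blocks. A node of block $i$ is $K^i$ plus an *offset*. The block consists of:

- $N$ *runs*, where run $a\in\{0,\dots,N-1\}$ has offsets $aR,\dots,aR+r_i-1$;
- one *end node*, with offset $NR$.

Identify $\mathbb R^{m+1}$ with the polynomials $p(t)$ of degree at most $m$, so that attribute vectors are linear functionals on polynomials. Throughout, $S$ denotes a set of $m$ nodes and $p_S(t)=\prod_{z\in S}(t-z)$. Writing $[t^j]p$ for a coefficient, define
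$$H(p)=-[t^{m-1}]p-\Big(\sum_{i=1}^mK^i+2kNR\Big)[t^m]p .$$
If $S$ has $m_i$ nodes in block $i$ and total offset $\mathrm{off}(S)$, then
$$H(p_S)=\sum_i(m_i-1)K^i+\big(\mathrm{off}(S)-2kNR\big).\tag{2}$$

The last bracket has absolute value at most $2kNR<K/2$. So if some $m_i\ne1$, the sign of (2) is that of $m_i-1$ for the largest such $i$. Also, the residues modulo $R$ of the $m$ offsets sum to less than $R$. It follows that $H(p_S)=0$ exactly for the *critical* sets
$$S_\sigma=\{K^i+\sigma_iR:1\le i\le m\},\qquad\sigma\in\Omega .$$

For a critical set $S$ and every polynomial $p$ of degree at most $m$,
$$H(p)=-\sum_{z\in S}\frac{p(z)}{p_S'(z)} .\tag{3}$$
Indeed, both sides vanish at $p_S$, and they agree in degree less than $m$ by Lagrange interpolation.

Define $\chi(S)=\operatorname{sign}H(p_S)$ for noncritical $S$, and $\chi(S_\sigma)=\operatorname{sign}Q(\sigma)$.

**Lemma C.2.** *One can compute in polynomial time rational functionals $E_z$, one for each node, such that for every $S$:*

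1. *the functionals $(E_z)_{z\in S}$ are independent, and their common kernel is spanned by a monic polynomial $\tilde p_S$ of degree $m$;*
2. *$\operatorname{sign}E_z(\tilde p_S)=\operatorname{sign}p_S(z)$ for every node $z\notin S$;*
3. *$\operatorname{sign}H(\tilde p_S)=\chi(S)$.*

*Proof.* Put $\Delta_j=\prod_{l\ne j}(K^j-K^l)$, and define
$$u_0(p)=[t^m]p,\qquad u_j(p)=-\frac{p(K^j)}{R\Delta_j}\quad(1\le j\le m).$$
For $z=K^i+aR$ with $0\le a\le N$, let $L_z=\Delta_i\sum_{j=0}^m\beta_{ij}(a)u_j$. For all other nodes let $L_z=0$. Set
$$E_z(p)=p(z)+\epsilon L_z(p).$$

At $\epsilon=0$, the equations for $\tilde p_S$ form a Vandermonde system with solution $p_S$. By continuity, parts 1 and 2 hold for all small $\epsilon>0$, and so does part 3 for noncritical $S$.

Now let $S=S_\sigma$, with nodes $z_i=K^i+\sigma_iR$. Write $\tilde p_S=p_S+\epsilon\dot p+O(\epsilon^2)$. The equations $E_z(\tilde p_S)=0$ give $\dot p(z)=-L_z(p_S)$ for $z\in S$. By (3),
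$$H(\tilde p_S)=\epsilon\sum_{i=1}^m\sum_{j=0}^m\beta_{ij}(\sigma_i)\,u_j(p_S)\,\frac{\Delta_i}{p_S'(z_i)}+O(\epsilon^2).$$
Here $u_0(p_S)=1$, and for $i,j\ge1$,
$$u_j(p_S)=\sigma_j\prod_{l\ne j}\Big(1-\frac{\sigma_lR}{K^j-K^l}\Big),\qquad 
\frac{p_S'(z_i)}{\Delta_i}=\prod_{l\ne i}\Big(1+\frac{(\sigma_i-\sigma_l)R}{K^i-K^l}\Big).$$
Every factor in the two products is within $NR/K$ of $1$. By (1), the coefficient of $\epsilon$ is therefore $Q(\sigma)+O(\beta m^3N^2R/K)$. The choice of $K$ makes the error less than $1$. Since $|Q(\sigma)|\ge1$, part 3 holds for small $\epsilon$.

It remains to choose one $\epsilon$ for all $S$. By Cramer's rule, the determinant of the system and the quantities in parts 2 and 3 are ratios of nonzero integer polynomials in $\epsilon$. These come from determinants of order at most $m+1$ with entries of polynomial bit length. Their coefficients are thus bounded by $2^b$, for a polynomially bounded $b\ge1$ independent of $S$. Such a polynomial has no root in $(0,2^{-b-1}]$, because its lowest nonzero term dominates there. Take $\epsilon=2^{-b-1}$. ∎

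We can now describe every halfspace on these vectors.

**Lemma C.3.** *Let $\xi_z,\xi_H\in\{\pm1\}$. There is a polynomial $p$ with $\operatorname{sign}E_z(p)=\xi_z$ for all $z$ and $\operatorname{sign}H(p)=\xi_H$ if and only if, for some $S$ and $\rho\in\{\pm1\}$,*
$$\xi_z=\rho\operatorname{sign}p_S(z)\quad\text{for all }z\notin S,\qquad \xi_H=\rho\,\chi(S).$$

*Proof.* Given $S$ and $\rho$, perturb $\rho\tilde p_S$ slightly. By independence, this can produce any signs on $S$ while preserving all other signs.

Conversely, $p$ lies in the cone $\{\xi_zE_z\ge0\text{ for all }z\}$. By Lemma C.2, the $E_z$ span the dual space, so this cone is pointed. Each extreme ray lies on $m$ of its defining hyperplanes and is therefore spanned by some $\rho\tilde p_S$. Since $p$ is a nonnegative combination of extreme rays, $\xi_HH$ is positive on one of them. Lemma C.2 gives the stated signs for that ray. ∎

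### C.3 The Datasets and Their Oracle

The dataset $\mathcal D_1$ has one individual for each node $z$. If $z$ is in block $i$, its attribute vector is $o_iE_z$, where $o_i=(-1)^{m-i+1}$. One further individual has attribute vector $H$. With $\gamma=1/(2mN)$, the importances are:

| Individual | Importance |
|---|---|
| $H$ | $+1$ |
| each end node | $-1$ |
| first node of each run | $-\gamma$ |
| last node of each run | $+\gamma$ |
| all other nodes | $0$ |

To *mirror* an individual $(x,c)$ is to add the individual $(-x,-c)$. The dataset $\mathcal D_2$ is obtained from $\mathcal D_1$ by mirroring $H$, every end node, and $U$ nodes of each run, including its first and last. Each run of block $i$ keeps $\omega_i$ unmirrored nodes. So there are $U$ unmirrored individuals in total, all of importance zero.

Both datasets have $d=m+1$, $n=\Theta((kN)^3)$ and $1/n<\gamma$. By Lemma C.2, no two of the $E_z$ and $H$ are proportional, so $M=1$.

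All of $\mathcal D_1$ is a rule: in Lemma C.3, take $\rho=1$ and let $S$ be the set of end nodes. Hence linear programming finds $\theta_0$ with $\theta_0\cdot x>0$ throughout $\mathcal D_1$. Dividing each $x$ by $\theta_0\cdot x$ and changing basis gives $\mathcal D_1$ an intercept without changing its rules.

**Lemma C.4.** *Given the projection system, every CSC query on $\mathcal D_1$ or $\mathcal D_2$ can be answered in polynomial time.*

*Proof.* Up to an additive constant, the objective is $\sum_zw_z\xi_z+w_H\xi_H$ for easily computed weights. By Lemma C.3, its maximum is the maximum over $\rho$ and $S$ of $\Phi_\rho(S)+\rho\,\chi(S)w_H$, where
$$\Phi_\rho(S)=\sum_{z\in S}|w_z|+\rho\sum_{z\notin S}w_z(-1)^{|\{z'\in S:\,z'>z\}|}.$$
It suffices to maximize $\Phi_\rho(S)$ for each $\rho$ and each prescribed value of $\chi(S)$.

For noncritical sets, scan the nodes from right to left by dynamic programming. The state records:

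- the number of nodes chosen and their total offset;
- the number chosen in the current block;
- the sign of the first nonzero $m_i-1$ among the completed blocks, if there is one.

The total offset is at most $mNR$, so there are polynomially many states. The state determines each node's contribution to $\Phi_\rho$, and the final state determines the sign of (2).

For a critical set $S_\sigma$, a node $z$ of block $i$ has $m-i+\mathbf 1\{z<K^i+\sigma_iR\}$ chosen nodes above it. Thus $\Phi_\rho(S_\sigma)$ has the form $\sum_i\psi_i(\sigma_i)$, and Lemma C.1 applies. ∎

### C.4 Near-Optimal Subgroups Reveal a Witness

For $\sigma\in\{0,\dots,N\}^m$, let $G_\sigma\subseteq\mathcal D_1$ consist of $H$ and the first $\sigma_i$ runs of each block $i$. Write $v_1$ for total importance within $\mathcal D_1$. Then $v_1(G_\sigma)=1$ and $v_1(\mathcal D_1)=1-m$.

**Lemma C.5.** *A rule on $\mathcal D_1$ that is not of the form $G_\sigma$ has $v_1\le1-\gamma$. For $\sigma\in\Omega$, the set $G_\sigma$ is a rule if and only if $Q(\sigma)>0$.*

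*Proof.* A rule that omits $H$ or contains an end node has $v_1\le mN\gamma=1/2\le1-\gamma$. Consider any other rule.

By Lemma C.3, its signs $\xi_z$ are those of $\rho p_S$ plus a small interpolating polynomial. They therefore change at most $m$ times along the line. The $o_i$ alternate and all end nodes are excluded, so the signs at consecutive end nodes differ. This forces exactly one change in each of the $m-1$ gaps between end nodes, and at most one before the first end node.

The rule thus meets each block in a prefix. A whole run contributes $0$, and a nonempty proper prefix of a run contributes $-\gamma$. This proves the first claim.

Now let $\sigma\in\Omega$ and $z_i=K^i+\sigma_iR$. For $z$ in block $i$, we have $o_ip_{S_\sigma}(z)>0$ exactly when $z<z_i$. If $Q(\sigma)>0$, then Lemma C.3 with $S=S_\sigma$ and $\rho=1$ shows that $G_\sigma$ is a rule.

Conversely, suppose $G_\sigma$ is a rule. Take $S,\rho$ from Lemma C.3 and put $p=\rho p_S$. The nodes $z_i$ are excluded from $G_\sigma$, so $o_ip(z_i)\le0$. The sign of $p'_{S_\sigma}(z_i)$ is $-o_i$, so (3) gives
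$$H(p)=\sum_i\frac{o_i\,p(z_i)}{|p'_{S_\sigma}(z_i)|}\le0 .$$
A strict inequality would make $S$ noncritical with $\rho\chi(S)=-1$, contradicting $H\in G_\sigma$. So every $p(z_i)$ is zero, and $S=S_\sigma$. Any node outside $S$ now shows that $\rho=1$. Therefore $\chi(S_\sigma)=1$, that is, $Q(\sigma)>0$. ∎

**Proof of Theorem 4.2.** Audit $\mathcal D_2$ with $s_L=s_U=n/2$. Its importances sum to zero. If $\Pi$ is the number of mirrored pairs, then $n=2\Pi+U$, and
$$U/2=\Lambda\cdot2kN+kN .$$
Some rule has size $n/2$, by Lemma B.1 applied to any rule and its complement. So this is a valid audit.

*Completeness.* If $\sigma$ is a witness, then $G_\sigma$ is a rule by Lemma C.5. Its extension to $\mathcal D_2$ has size $\Pi+\Lambda|\sigma|+\lambda(\sigma)=n/2$. Its importance is $2v_1(G_\sigma)-v_1(\mathcal D_1)=m+1$. Thus $\mathrm{OPT}\ge m+1$.

*Soundness.* Let $f$ be a two-rule subgroup with $|f|=n/2$ and $\mathrm{FID}(f)>m+1-\gamma$. Complementing $f$ if necessary, assume $v(f)>m+1-\gamma$.

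Every rule satisfies $g(-x)=1-g(x)$. So a constant, a parity of two rules, or the complement of such a parity has $f(x)=f(-x)$, and hence $v(f)=0$. Rules are closed under complement, so every other two-rule subgroup is $g_1\cap g_2$ or $g_1\cup g_2$, possibly with $g_1=g_2$. In both cases
$$f(x)-f(-x)=g_1(x)+g_2(x)-1 .$$
Multiplying by the importances and summing over mirrored pairs gives
$$v(f)=v_1(g_1)+v_1(g_2)+m-1 .$$
By Lemma C.5, $g_1$ and $g_2$ restrict to sets $G_\sigma$ and $G_\tau$ on $\mathcal D_1$.

They disagree on exactly $U\|\sigma-\tau\|_1$ mirrored pairs. Such a pair contributes no individual to an intersection and two to a union. Every other pair contributes one. So
$$|f|=\Pi\pm U\|\sigma-\tau\|_1+u,$$
where $u\in[0,U]$ counts the unmirrored members of $f$.

Since $|f|=\Pi+U/2$, we must have $\sigma=\tau$ and $\Lambda|\sigma|+\lambda(\sigma)=U/2$. As $0\le\lambda(\sigma)<\Lambda$, this gives $|\sigma|=2kN$ and $\lambda(\sigma)=kN$. By Lemma C.5, $Q(\sigma)>0$, so $\sigma$ is a witness.

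*Parts 1 and 2.* Because $1/n<\gamma$, the system is satisfiable exactly when a two-rule $(1/n)$-solution has FID greater than $m+1-\gamma$. Lemma C.4 simulates the oracle. The construction and the simulation take polynomial time with absolute exponents, and $d=4k+1$. Both parts follow from the hardness of projection systems.

*Part 3.* Repeat every individual $q=n^{\lceil3/\delta\rceil}$ times, giving $n'=qn$ individuals, and multiply the target size by $q$. All subgroup sizes are now multiples of $q$, and the gap in FID is $q\gamma$. We have
$$q\ge q\gamma>n'/n^2>(n')^{1-\delta}.$$
So an output with errors at most $(n')^{1-\delta}$ still decides satisfiability. The oracle is simulated by adding the weights of the copies.

*One rule with an intercept.* Audit $\mathcal D_1$ with target size $1+(U+\Lambda)2kN+kN$. Every size is attained, by Lemma B.1 applied to $\emptyset$ and $\mathcal D_1$.

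Applying Lemma C.5 to a rule $g$ and to its complement gives $v_1(g)-v_1(\mathcal D_1)\in[-1,m]$. Hence $\mathrm{FID}(g)>m-\gamma$ exactly when $g$ is some $G_\sigma$, in which case $\mathrm{FID}(g)=m$. Finally,
$$|G_\sigma|=1+(U+\Lambda)|\sigma|+\lambda(\sigma).$$
So $G_\sigma$ is a rule of the target size exactly when $\sigma$ is a witness. Parts 1–3 follow as before. ∎

## D The Black-Box Lower Bound

**Proof of Theorem 4.3.** Choose $y^*$ uniformly from $\{0,\dots,N\}^k$. Apply Appendix C to the system $y_i=y_i^*$, $i\le k$, which has a single witness $\tau$.

Index individuals by block, offset and mirroring. The importances and the window do not depend on $\tau$. Nor does the order of the nodes, so by Lemma C.3 the class of rules depends on $\tau$ only through $\chi$.

Let $\chi_0$ agree with $\chi$ on noncritical sets, and let $\chi_0(S_\sigma)=-1$ exactly when $\lambda(\sigma)=kN$. Then $\chi_0$ does not depend on $\tau$, and $\chi$ differs from it only at $S_\tau$.

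Fix a query. For each $\rho$, choose a maximizer of $\Phi_\rho$ on $\{\chi_0=1\}$ and one on $\{\chi_0=-1\}$. As in Lemma C.4, the best of these four choices defines an answer, which we call the *default answer*. Break all ties independently of $\tau$. Now replace $\chi_0$ by $\chi$:

- The maximizer on the negative side remains valid unless it is $S_\tau$.
- The maximizer on the positive side remains optimal unless $\tau$ is the point $\sigma^*$ of Lemma C.1 for $\Phi_\rho$.

There are two values of $\rho$, so the default answer is correct for all but at most four values of $\tau$. Let the oracle return it whenever it is correct.

Fix the algorithm's random bits and run it on default answers for at most $T$ calls. For all but $4T$ values of $\tau$, the true run is identical. By the soundness argument, a correct output or its complement restricts to $G_\tau$ on $\mathcal D_1$. Every $G_\tau$ contains $H$, so a fixed output is correct for at most one $\tau$. The success probability is therefore at most $(4T+1)/(N+1)^k$, and averaging over the random bits preserves this bound.

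The same argument applies to one rule on $\mathcal D_1$. If $N\ge k$, then $n=O(N^6)$, so $(N+1)^k=n^{\Omega(d)}$. ∎

For the matching upper bound, there are at most $2n^{d-1}$ rules (Cover, 1965). When $M=1$, Lemma B.1 shows that they are connected by flips of at most two individuals. Testing all such flips from each rule found enumerates the class, and so finds the best single rule, with $O(n^{d+1})$ calls.
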